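# One Input or a Constant Fraction of the Nodes: Tight Limits on Input Selection for Global Synchronization in Kuramoto Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillator network that does not synchronize by itself can be made to do so by pinning some nodes to a reference signal. Existing algorithms select these inputs so that a sufficient condition holds. This leaves open how close any algorithm can come to the smallest set that actually works. We answer this question for undirected Kuramoto networks of $n$ identical oscillators that must synchronize from almost every initial state with phases in $[-r,r]$. One input suffices if $r\le\pi/2$, and $n/2$ inputs always suffice. For every $r>\pi/2$ there is $c>0$ for which it is coNP-hard to distinguish unweighted networks that any single input synchronizes from those that no $cn$ inputs synchronize, even approximately and even with arbitrary control signals. The best approximation ratio on unweighted networks is therefore $\Theta(n)$, unless P = NP. For weighted networks, $r=\pi$ and any $\alpha\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish whether $n^\alpha$ pinned inputs suffice or $cn$ do not. For pinned inputs and unrestricted initial states, both gaps also hold in the damped second-order model.

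## I. Introduction

Generators in a power grid, clocks in a wireless network and groups of neurons all depend on keeping a common rhythm. The Kuramoto model is the standard description of such systems [2]. Even when its oscillators are identical, it can have stable states that are far from synchrony. One remedy is to turn some nodes into inputs that are held at a reference phase. Since inputs are costly, the designer wants as few as possible.

Clark, Alomair, Bushnell and Poovendran [1] posed the problem of selecting a minimum set of inputs that synchronizes a given network from almost any initial state. They derived threshold conditions for synchronization and treated them by submodular optimization. Their optimality bounds are relative to these sufficient conditions. They asked for tighter conditions and for an extension to second-order dynamics.

In this paper we determine how well the true minimum can be approximated. We consider identical oscillators with symmetric positive couplings, and initial phases in $[-r,r]$. Our contributions are as follows.

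- We show that for every $r>\pi/2$ it is coNP-hard to tell whether one input suffices or $cn$ inputs do not, even on unweighted graphs. In the second case the network can remain split into two nearly equal groups in antiphase, whatever signals the inputs apply.
- We show that this is sharp in two respects. For $r\le\pi/2$ one input always suffices. For every $r$, a local search finds $n/2$ inputs that suffice, in polynomial time on unweighted graphs.
- For weighted networks and $r=\pi$, we prove that it is $\Sigma_2^p$-hard to tell whether $n^\alpha$ pinned inputs suffice or $cn$ do not. Hence even an NP oracle does not give an $n^{1-\alpha}$-approximation, unless the polynomial hierarchy collapses.
- We extend both gaps to damped second-order dynamics with pinned inputs and unrestricted initial states.

Section II reviews related work, and Section III gives the model and preliminary results. Section IV states the bounds. Section V constructs a network that evaluates cuts of a graph, and Section VI derives the lower bounds from it. Section VII concludes.

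## II. Related Work

For linear dynamics, several input selection objectives are supermodular [4], and the best approximation ratio for minimal controllability is $\Theta(\log n)$ unless P = NP [5]. Minimal reachability is harder to approximate [6]. For Kuramoto networks, the methods of [1] and [3] optimize sufficient conditions. We know of no earlier inapproximability result for the minimum synchronizing input set.

Without inputs, global synchronization has been proved for dense graphs [8], [10] and for expanders [9]. These works use the second-order conditions of the energy, as we do.

The closest result is due to Taylor [7]. He showed by a reduction from Partition that detecting a nonzero stable equilibrium is NP-hard with binary-encoded weights, and left the unweighted case open. Two of our devices appear in his paper: a three-edge path between antipodal nodes stores a binary choice, and a clique can replace a weighted node.

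Our Theorem 1 includes the unweighted case, but hardness of detection yields neither of our gaps. Replicating a hard instance forces only one input per copy, which is $o(n)$ in total, and it stays at the first level of the polynomial hierarchy. We need an unsynchronized regime that survives the loss of a constant fraction of the nodes and whose existence depends on which other nodes are pinned. We build it from the gap theorems of [11]–[13]. Gaps of order $n^{1-\alpha}$ at the second level were proved for logic minimization problems by Umans [14].

## III. Model and Preliminaries

### A. System Model

A network is a connected graph on a set $V$ of $n\ge2$ nodes, with symmetric edge weights $K_{uv}>0$. It is *unweighted* if all weights equal one. Put
$$d_v=\sum_uK_{uv},\qquad F_v(\theta)=\sum_uK_{uv}\sin(\theta_u-\theta_v).$$
We work in the frame rotating at the common intrinsic frequency. For an input set $A$, the dynamics are
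$$\dot\theta_v=F_v(\theta),\qquad v\notin A. \tag{1}$$
Inputs are *pinned*, meaning $\theta_v\equiv0$ on $A$, unless stated otherwise. Then (1) is the gradient flow of
$$\mathcal E(\theta)=-\sum_{\{u,v\}}K_{uv}\cos(\theta_u-\theta_v).$$
We write $z_v=e^{\mathrm i\theta_v}$. The *field* at $v$ is $h_v=\sum_uK_{uv}z_u$, and the *order parameter* is $|\frac1n\sum_vz_v|$.

### B. Definitions of Synchronization

For $r\in(0,\pi]$, let $\Lambda_r$ be the set of initial states whose non-input phases lie in $[-r,r]$. Phases are compared modulo $2\pi$, and no constraint is placed on transients.

**Definition 1.** The set $A$ *synchronizes* from $\Lambda_r$ if $\theta(t)\to0$ for almost every initial state in $\Lambda_r$. It *fails* from $\Lambda_r$ if there are an edge and a nonempty open subset of $\Lambda_r$ from which the ends of that edge stay more than $3\pi/4$ apart for all time.

A synchronizing set achieves practical node and edge synchronization in the sense of [1], for every positive tolerance, from almost every initial state. A failing set achieves neither, even at the largest tolerances $\pi/4$ and $\pi/2$ allowed there. Our bounds therefore apply to all these goals.

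The proofs use approximate states and trajectories, in networks whose nodes carry masses $\mu_v>0$. The model (1) has unit masses.

**Definition 2.** A state is *$\eta$-stable outside $P$* if $|F_v(\theta)|\le\eta d_v$ for all $v\notin P$, and
$$\sum_{\{u,v\}}K_{uv}\big(\cos(\theta_u-\theta_v)+\eta\big)(f_u-f_v)^2\ge0 \tag{2}$$
for every real vector $f$ vanishing on $P$. *Stable* means $0$-stable.

Taking $f$ to be the indicator of $v\notin P$ gives
$$|\operatorname{Im}(\bar z_vh_v)|\le\eta d_v,\qquad \operatorname{Re}(\bar z_vh_v)\ge-\eta d_v. \tag{3}$$
Thus $\theta_v$ is close to $\arg h_v$ whenever $|h_v|$ is much larger than $\eta d_v$.

**Definition 3.** Let $P$ and $Z$ be disjoint. An *$\eta$-trajectory* with pinned set $P$ and lost set $Z$ is an absolutely continuous family $(\theta_v(t))_{v\notin Z}$ that is constant on $P$ and satisfies, for $v\notin P\cup Z$ and almost every $t$,
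$$\Big|\mu_v\dot\theta_v-\sum_{u\notin Z}K_{uv}\sin(\theta_u-\theta_v)\Big|\le\eta d_v+\sum_{u\in Z}K_{uv}.$$

A solution of (1) with arbitrary measurable input phases is a $0$-trajectory with lost set $A$.

### C. Preliminary Results

**Lemma 1.** Let $A\neq\emptyset$.

(a) An equilibrium of (1) whose phases all lie in an arc shorter than $\pi$ is zero.

(b) If zero is the only state that vanishes on $A$ and is stable outside $A$, then $A$ synchronizes from $\Lambda_\pi$.

*Proof.* (a) A non-input node of extreme phase is balanced only if all its neighbors share that phase. By connectivity, both extremes equal the input phase.

(b) For an analytic function on a torus, every gradient trajectory converges. Almost every one converges to a critical point with positive semidefinite Hessian; see [9, Sec. 1] and [16, Lemma A.1]. ∎

The next lemma adapts standard arguments for complete graphs [8], [15].

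**Lemma 2.** Let $0<\sigma\le1/4$ and $G_i(x)=\frac1k\sum_{j=1}^k\sin(x_j-x_i)$.

(a) Suppose that $|G_i(x)|\le\sigma$ for all $i$, and that for all $f$
$$\frac1k\sum_{i<j}\cos(x_i-x_j)(f_i-f_j)^2\ge-\sigma\sum_if_i^2.$$
Then all $x_i$ lie within $4\sigma$ of a common phase.

(b) If $|\dot x_i-G_i(x)|\le\sigma$ for all $i$, then the bound $\max_i x_i-\min_i x_i\le4\sigma$ is preserved in time.

*Proof.* (a) Let $\rho_l=\frac1k\sum_je^{\mathrm ilx_j}$, and rotate so that $\rho_1\ge0$. Adding the inequalities for $f=\cos x$ and $f=\sin x$ gives $\rho_1^2-\frac12-\frac12|\rho_2|^2\ge-\sigma$. Hence $\rho_1\ge1/2$ and $|\sin x_i|\le2\sigma$. The indicator of $i$ gives $\cos x_i\ge-2\sigma$. Together these imply $|x_i|\le4\sigma$.

(b) While the diameter $D$ is at most $\pi$, it satisfies $\dot D\le-\sin D+2\sigma$. The right side is negative at $D=4\sigma$. ∎

We also use a standard consequence of asymptotic stability and continuous dependence on parameters.

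**Lemma 3.** Let $x_0$ lie in the basin of an asymptotically stable equilibrium $x^*$ of a smooth field $f$. For each $\rho>0$ there are $T,\beta>0$ with the following property. Every curve with $|x(0)-x_0|\le\beta$ and $|\dot x-f(x)|\le\beta$ on $[0,t^*]$ stays within $\rho$ of $x^*$ on $[T,t^*]$.

Our reductions start from a cut problem. A *cut instance* is a loopless multigraph $H$ with $m$ edges and no isolated vertices. Each vertex is *free*, *fixed* or *controlled*. For a set $S$ of controlled vertices, give sign $-1$ to $S$ and sign $+1$ to all other non-free vertices. Let $\operatorname{val}(S)$ be the largest fraction of edges that can be cut by choosing signs for the free vertices.

**Lemma 4.** There are constants $\Delta$ and $0<\tau_0<\tau_1<1$ such that, for cut instances of maximum degree at most $\Delta$, it is $\Sigma_2^p$-hard to distinguish:

- *low* instances, where $\operatorname{val}(S)\le\tau_0$ for some $S$;
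- *high* instances, where $\operatorname{val}(S)\ge\tau_1$ for every $S$.

Without controlled vertices the problem is coNP-hard. In both statements, low is the yes case.

*Proof.* Consider 3-CNF formulas in which each variable occurs a bounded number of times. Haviv, Regev and Ta-Shma [13] proved that, for some $\epsilon_0\in(0,1)$, it is $\Pi_2^p$-hard to distinguish two cases. In the first, every assignment of the universal variables extends to a satisfying assignment. In the second, some assignment of them has no extension satisfying more than a $1-\epsilon_0$ fraction of the clauses. Without universal variables the same gap is NP-hard [11], [12]. We pad short clauses by repeating literals.

Make the universal variables controlled vertices and the other variables free vertices. Sign $+1$ means false. For each clause $l_1\vee l_2\vee l_3$, add a free variable $t$ and a fixed vertex $f$, and form the triples $(l_1,l_2,t)$ and $(\bar t,l_3,f)$. If the clause is true, some value of $t$ makes both triples nonconstant. Otherwise one triple, but not both, can be made nonconstant.

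For each pair of literals in a triple, require that they differ. This asks for the signs of two vertices to be unequal or equal. Represent an inequality by a three-edge path. Represent an equality by a two-edge path and a separate single edge. All new vertices are free.

The best cut of such a gadget has three edges if the requirement is met and two otherwise. Each clause thus contributes 18 edges. The best cut takes 16 of them if the clause is true and 14 if it is false. Set $\tau_1=8/9$ and $\tau_0=(8-\epsilon_0)/9$. ∎

By taking disjoint copies, we may assume that $m$ exceeds any given constant.

## IV. Bounds on the Number of Inputs

### A. Sufficient Conditions

**Proposition 1.**

(a) If $r\le\pi/2$, every single input synchronizes from $\Lambda_r$.

(b) If every non-input node has at least half of its weighted degree on edges to $A$, then zero is the only state that vanishes on $A$ and is stable outside $A$.

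(c) Some set of at most $n/2$ inputs synchronizes from $\Lambda_\pi$. It can be found in polynomial time when the weights are polynomially bounded integers.

*Proof.* (a) Almost every state in $\Lambda_r$ has $\max_v|\theta_v|<\pi/2$. This maximum does not increase, so the limit is zero by Lemma 1(a).

(b) At such a state, each $v\notin A$ has $h_v=\lambda_vz_v$ with $\lambda_v\ge0$, by (3). The hypothesis gives $\operatorname{Re}h_v\ge0$.

Suppose that $\lambda_v=0$. Then $v$ has a non-input neighbor $u$ with $z_u=-1$. The Hessian is positive semidefinite and its diagonal entry $\lambda_v$ vanishes, so its whole row vanishes. Hence $\cos(\theta_u-\theta_v)=0$ and $\operatorname{Re}z_v=0$. The hypothesis at $u$ now gives $\operatorname{Re}h_u>0$, contradicting $h_u=-\lambda_u$.

So every $\lambda_v$ is positive and every $\cos\theta_v$ is nonnegative. It follows that $\operatorname{Re}h_v>0$, so $\cos\theta_v>0$ for all $v$. Lemma 1(a) applies.

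(c) Move single nodes across a cut while this increases its weight. At termination either side satisfies (b). Take the smaller side and apply Lemma 1(b). ∎

### B. Statement of the Lower Bounds

In both theorems, (a) is the yes case.

**Theorem 1.** For every $r\in(\pi/2,\pi]$ and $\zeta>0$ there is $c>0$ such that it is coNP-hard to distinguish the following two cases for unweighted networks.

(a) Every single input synchronizes from $\Lambda_\pi$.

(b) Every set of at most $cn$ inputs fails from $\Lambda_r$. Moreover, the edge and the open set in Definition 1 can be chosen to work for all measurable input phase signals at once, and the order parameter stays below $\zeta$ on these trajectories.

Case (b) covers feedback control, since every closed-loop solution is a solution for some input signal.

**Theorem 2.** There is $c>0$ such that, for every $\alpha\in(0,1)$, it is $\Sigma_2^p$-hard to distinguish the following two cases for networks with polynomially bounded integer weights.

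(a) Some set of at most $n^\alpha$ pinned inputs synchronizes from $\Lambda_\pi$.

(b) Every set of at most $cn$ pinned inputs fails from $\Lambda_\pi$.

**Corollary 1.** Fix $r>\pi/2$. Call a nonempty input set *valid* if it achieves a chosen goal from almost every state in $\Lambda_r$. The goal may be synchronization, or practical node or edge synchronization with a fixed positive tolerance.

(a) Unless P = NP, the best polynomial-time approximation ratio for the smallest valid set in an unweighted network is $\Theta(n)$.

(b) Unless NP = coNP, no sufficient condition with certificates of polynomial size, checkable in polynomial time, certifies a valid set of size at most $cn$ in every unweighted network where one input suffices.

(c) For weighted networks, $r=\pi$ and any $\alpha>0$, no polynomial-time algorithm with an NP oracle achieves ratio $n^{1-\alpha}$, unless the polynomial hierarchy collapses.

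*Proof.* The upper bound in (a) is Proposition 1(c). An algorithm with ratio $cn$ would return at most $cn$ nodes in case (a) of Theorem 1, and more in case (b). A condition as in (b) would give NP certificates for case (a). For (c), apply Theorem 2 with $\alpha/2$. ∎

## V. A Network That Evaluates Cuts

The construction is a hexagon with a twisted state at the limit of existence. Four of its edges impose a flow of about $1/\sqrt2$, and the other two can carry slightly less. Light nodes make up the deficit exactly when they encode a large cut.

### A. Construction

Let $\epsilon>0$ be a small constant with $1/\epsilon$ an integer. Put
$$\tau=\frac{2+\tau_0+\tau_1}4,\qquad g=\frac{\tau_1-\tau_0}4,\qquad M=\epsilon^{-15},\qquad \eta=\epsilon^{17}.$$
Choose rationals $w,w'$ with $|w-(1/\sqrt2-\tau\epsilon^5)|\le\epsilon^6$ and $|w'-\sqrt3|\le\epsilon$. In this section, implied constants depend only on $\Delta,\tau_0,\tau_1$. The propositions hold for all sufficiently small $\epsilon$, independently of $H$.

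The *skeleton* of a cut instance $H$ has the following parts.

- **Core.** A path $a_{-2},a_{-1},a_0,a_1,a_2$ has weights $m$. A node $b$ is joined to $a_{-2}$ and $a_2$ with weights $wm$. A chord $a_{-2}a_2$ has weight $\epsilon^8m$.
- **Free vertices.** Each free vertex $i$ gives a path $a_0,p_i,q_i,b$ with weights $\epsilon^8$.
- **Other vertices.** Each fixed or controlled vertex $i$ gives a path $a_2,p_i,q_i,b$ with weights $\epsilon^7,\ w'\epsilon^8,\ \epsilon^8$. We call this $p_i$ a *switch*.
- **Edges.** Each edge $e=ij$ gives a node $y_e$. It is joined to $a_{-2}$ and $a_2$ with weights $\epsilon^5$, and to $q_i$ and $q_j$ with weights $\epsilon^9$.

The nodes $p_i,q_i,y_e$ are *light* and have mass one. There are at most $5m$ of them. The nodes $a_{\pm2}$ have mass $Mm$, and the other core nodes have mass $m$. For a set $S$ of controlled vertices, put
$$P(S)=\{a_{-2}\}\cup\{p_i:i\in S\}.$$
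In formulas, we write the name of a node for its phase.

### B. Stable States When the Cut Is Small

**Proposition 2.** Suppose that $\operatorname{val}(S)\le\tau_0$. If a state is constant on $P(S)$ and $\eta$-stable outside $P(S)$, then all its phases lie within $1/2$ of $a_{-2}$.

*Proof.* We write $o(1)$ for quantities that tend to zero with $\epsilon$, uniformly in $H$ and the state.

*Step 1: the core.* Divide the conditions at the core nodes by $m$, and use test vectors supported on the core. The chord and the light edges contribute $O(\epsilon^5)$. By compactness, the core is within $o(1)$ of a stable state of the isolated hexagon with weights $1,1,1,1,1/\sqrt2,1/\sqrt2$. Rotation invariance of the hexagon supplies the missing conditions at $a_{-2}$.

We classify these stable states. Let $\phi_1,\dots,\phi_4,\phi'_1,\phi'_2$ be the phase increments around the hexagon. All edges carry the same flow
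$$J=\sin\phi_k=\sin\phi'_l/\sqrt2.$$
After a reflection, $J\ge0$ and all increments lie in $[0,\pi]$.

Any two edges form a cut. By (2), the sum of their weighted cosines is therefore nonnegative. Since
$$|\cos\phi_k|=\sqrt{1-J^2}>\sqrt{1/2-J^2}=|\cos\phi_l'|/\sqrt2,$$
we get $\cos\phi_k>0$, and so $\phi_k=\arcsin J\le\pi/4$. Also $\cos\phi'_1+\cos\phi'_2\ge0$, so $\phi'_1+\phi'_2\le\pi$. The increments sum to a multiple of $2\pi$. Hence either all vanish, or $\phi_k=\pi/4$ and $\phi_l'=\pi/2$.

Up to rotation and reflection, the core is therefore either *aligned*, with all phases $o(1)$, or *twisted*, with
$$a_j=j\pi/4+o(1),\qquad b=\pi+o(1).$$

*Step 2: the vertex paths.* For a free vertex, divide the conditions at $p_i,q_i$ by $\epsilon^8$. The pair is then within $o(1)$ of a stable state of a path of three unit edges with fixed ends.

The three increments of such a state have equal sines, so their cosines have equal absolute values. None of the cosines is negative. Otherwise a test vector with increment $2$ on that edge and $-1$ on the others would violate (2). The increments are thus equal and lie in $[-\pi/2,\pi/2]$. They are $0$ if the ends coincide, and $\pm\pi/3$ if the ends are antipodal.

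By (3), a switch outside $P(S)$ has phase $a_2+o(1)$. A switch in $P(S)$ has phase $a_{-2}$. The field at the adjacent node $q_i$ is $\epsilon^8(\sqrt3z_{p_i}+z_b+o(1))$.

In the aligned case, all $p_i$ and $q_i$ are therefore $o(1)$. By (3), so are all $y_e$, and the conclusion holds.

In the twisted case, $q_i=2\pi s_i/3+o(1)$ for signs $s_i$. These signs equal $-1$ on $S$ and $+1$ on the other non-free vertices, so they cut at most $\tau_0m$ edges.

*Step 3: the twisted case is impossible.* Rotate so that $a_{\pm2}=\pm(\pi/2+\delta)$ with $\delta=o(1)$. Then
$$z_{a_2}+z_{a_{-2}}=-2\sin\delta. \tag{4}$$
The second inequality of (3) at $b$ gives $\delta\ge-O(\epsilon^8)$.

Balance at $a_{-1},a_0,a_1$ shows that the sines of the four path increments agree up to $O(\epsilon^8)$. So each increment is $\pi/4+\delta/2+O(\epsilon^8)$. Balance at $a_2$ now reads
$$\sin\Big(\frac\pi4+\frac\delta2\Big)=w\sin(b-a_2)+\frac{\epsilon^5}m\sum_e\sin(y_e-a_2)+O(\epsilon^7). \tag{5}$$
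The right side is at most $1/\sqrt2+O(\epsilon^5)$, so $|\delta|=O(\epsilon^5)$.

By (4), the field at $y_e$ for $e=ij$ is $\epsilon^9(z_{q_i}+z_{q_j}+O(\epsilon))$. Hence $y_e=\pi+o(1)$ if $e$ is cut, and $y_e=\pm2\pi/3+o(1)$ otherwise. The corresponding values of $\sin(y_e-a_2)$ are $1+o(1)$ and $1/2+o(1)$. The right side of (5) is therefore at most
$$w+\epsilon^5\frac{1+\tau_0}2+o(\epsilon^5)=\frac1{\sqrt2}-g\epsilon^5+o(\epsilon^5).$$
The left side is at least $1/\sqrt2-O(\epsilon^8)$, a contradiction. ∎

### C. Persistent Splitting When the Cut Is Large

**Proposition 3.** Suppose that $\operatorname{val}(S)\ge\tau_1$, and that either

(i) $S=P=\emptyset$, or

(ii) $P=P(S)$, in which case the masses of $a_{-2}$ and of the switches may be replaced by any values in $(0,1]$.

Then there is a state $\psi^\circ$, constant on $P$ and with phases in $[-\pi/2-\epsilon^5,\pi/2+\epsilon^5]$, that has the following property. Every $\eta$-trajectory that starts within $\eta$ of $\psi^\circ$, has pinned set $P$, and loses only a set $Z$ of at most $\epsilon m$ light nodes satisfies
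$$|a_2(t)-a_{-2}(t)-\pi|\le4\epsilon^5\qquad\text{for all }t\ge0.$$

*Proof.* Choose signs $s_i$ that attain $\operatorname{val}(S)$. Define $\psi^\circ$ by
$$a_j=j(\pi/4+\epsilon^5/2),\qquad b=y_e=\pi/2,\qquad q_i=s_i\pi/2.$$
Put $p_i=s_i\pi/4$ for free $i$, $p_i=a_{-2}$ for $i\in S$, and $p_i=a_2$ for the other switches.

Use the moving frame in which $a_{\pm2}=\pm(\pi/2+\delta(t))$. Each of $a_{\pm2}$ is pinned or has mass $Mm$. So the frame and $\delta$ both move at speed $O(\epsilon^{15})$.

Let $t^*$ be the first time that $\delta$ leaves $(g\epsilon^5,2\epsilon^5)$. The estimates below hold up to $t^*$, and we will show that $t^*=\infty$.

Call a vertex $i$ *clean* if $p_i,q_i\notin Z$. Call an edge $e$ clean if both its ends are clean and $y_e\notin Z$. At most $\Delta\epsilon m$ edges are not clean.

*Step 1: the core and the switches.* Let $\xi_j=a_j-j(\pi/4+\delta/2)$, so that $\xi_{\pm2}=0$. While $\xi$ is small, summation by parts gives
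$$\frac12\frac{d}{dt}|\xi|^2\le-\frac12\sum_j(\xi_{j+1}-\xi_j)^2+O(\epsilon^8)|\xi|.$$
Hence $\xi=O(\epsilon^8)$ throughout.

By (4),
$$\dot b=2w\sin\delta\,\sin b+O(\epsilon^8),\qquad 2w\sin\delta\ge g\epsilon^5.$$
Since $b$ starts near $\pi/2$, scalar comparison gives $b=\pi+O(\epsilon^3)$ for $t\ge t_1:=\epsilon^{-6}$.

For a switch outside $P\cup Z$, the difference $x=p_i-a_2$ satisfies $\mu_{p_i}\dot x=-\epsilon^7\sin x+O(\epsilon^8)$. So $x=O(\epsilon)$ throughout.

*Step 2: the vertex paths.* Let $i$ be clean. The node $q_i$, and also $p_i$ if $i$ is free, moves by only $O(\epsilon^2)$ before $t_1$. After $t_1$, measure time in units of $\epsilon^{-8}$.

If $i$ is not free, then
$$\dot q_i=2\sin(2\pi s_i/3-q_i)+O(\epsilon).$$
If $i$ is free, then $(p_i,q_i)$ follows, up to an error $O(\epsilon)$, the gradient flow of
$$U(p,q)=-\cos p-\cos(q-p)+\cos q.$$
The critical values of $U$ are $-3/2$, $-1$ and $3$. The first is attained only at the nondegenerate minima $\pm(\pi/3,2\pi/3)$. We have $U\ge-1$ when $q\in\{0,\pi\}$, while $U(\pi/4,\pi/2)=-\sqrt2$. So $s_i(\pi/4,\pi/2)$ lies in the basin of $s_i(\pi/3,2\pi/3)$.

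Fix any $\rho>0$ independent of $\epsilon$. By Lemma 3, every clean vertex satisfies $|q_i-2\pi s_i/3|\le\rho$ from a time $t_2=O(\epsilon^{-8})$ on.

*Step 3: the edge nodes.* For a clean edge $e=ij$, equation (4) gives
$$\dot y_e=\epsilon^9\big(\sin(q_i-y_e)+\sin(q_j-y_e)+O(\epsilon)\big).$$
So $y_e$ moves by $O(\epsilon)$ before $t_2$. Afterwards, in time units of $\epsilon^{-9}$, it follows one of the fields $\sin(\pi-y)$ and $2\sin(\pm2\pi/3-y)$, up to an error $O(\rho+\epsilon)$. The first field applies exactly when $e$ is cut. In each case, $\pi/2$ lies in the basin of the stable equilibrium.

Apply Lemma 3 with accuracy $g/4$, and choose $\rho$ accordingly. From a time $t_3=O(\epsilon^{-9})$ on,
$$Y:=-\frac1m\sum_{e\text{ clean}}\cos y_e\ \ge\ \frac{1+\tau_1}2-\frac g4-O(\epsilon)\ \ge\ \tau+\frac g2.$$

*Step 4: the split persists.* Before $t_3$, the value of $\delta$ changes by $O(\epsilon^6)$. Hence $t^*>t_3$.

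After $t_3$, Step 1 gives $\sin(b-a_{\pm2})=\pm1+O(\epsilon^6)$. Let $v_\pm$ be the velocities of $a_{\pm2}$ in the original frame. For each of these two nodes that is not pinned,
$$\pm Mv_\pm=-\sin\Big(\frac\pi4+\frac\delta2\Big)+w+\epsilon^5Y+O(\epsilon^6)=-\frac{\delta}{\sqrt8}+\epsilon^5(Y-\tau)+O(\epsilon^6).$$
Here $g/2\le Y-\tau\le1/2$. The right side is thus positive near $\delta=g\epsilon^5$ and negative near $\delta=2\epsilon^5$. Since $2\dot\delta=v_+-v_-$, neither endpoint is reached, and $t^*=\infty$. ∎

## VI. Hardness of Input Selection

A single input in the core would take control of the skeleton. We therefore spread each node over many oscillators, in a way that preserves Propositions 2 and 3.

### A. Replacing Nodes by Blocks

A *blow-up* of a network with masses, with multiplicity $N$ and strength $W$, replaces each node $v$ by a block $B_v$ of $N\mu_v$ nodes of unit mass. Two nodes in $B_v$ are joined with weight $W/|B_v|$. For $u\ne v$, every node of $B_v$ has total weight $K_{uv}/\mu_v$ to $B_u$. The total weight between the two blocks is then $NK_{uv}$. The blow-up is *uniform* if this weight is spread equally over all pairs.

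**Lemma 5.** For all $C\ge1$, $\eta\in(0,1/4)$ and sufficiently large $W$, there is $\eta'\in(0,\eta)$ with the following property. Consider a blow-up in which $d_v\ge\mu_v/C$ for all $v$, and $d_v\le C\mu_v$ whenever $|B_v|>1$. Let $P$ be a set of nodes with singleton blocks.

(a) If $\theta$ is $\eta'$-stable outside $P$ in the blow-up, then there is a state $\psi$ of the original network that is $\eta$-stable outside $P$. It equals $\theta$ on $P$, and $|\theta_x-\psi_v|\le\eta$ for $x\in B_v$.

(b) Let $\theta(t)$ be an $\eta'$-trajectory of the blow-up with pinned set $P$ and lost set $Z'$, where $|Z'|\le\eta'N\mu(V)$. Suppose that $|\theta_x(0)-\psi_v^\circ|\le\eta'$ for $x\in B_v\setminus Z'$. Then there is an $\eta$-trajectory $\psi(t)$ of the original network that starts within $\eta$ of $\psi^\circ$, with pinned set $P$ and a lost set $Z$ satisfying $\mu(Z)\le\eta\mu(V)$. The set $Z$ depends only on $Z'$ and contains only nodes whose blocks meet $Z'$. For $v\notin Z$, at most an $\eta$ fraction of $B_v$ lies in $Z'$, and the rest stays within $\eta$ of $\psi_v(t)$.

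*Proof.* Put $\sigma=C/W$ and $\kappa=\sqrt{\eta'}$, and take $\kappa\le\sigma$. Implied constants in this proof are absolute. A node in a nonsingleton block has external degree at most $\sigma W$ and total degree at most $2W$. The degrees in any block $B_v$ sum to at most $N(1+CW)d_v$.

(a) Test vectors supported on a nonsingleton block show that it satisfies Lemma 2(a) with $5\sigma$ in place of $\sigma$. So each block lies within $O(\sigma)$ of a phase $\psi_v$. For a singleton block, take $\psi_v$ to be its phase.

Sum the balance conditions over $B_v$. Internal edges cancel, and we obtain
$$|F_v(\psi)|\le\big(O(\sigma)+\eta'(1+CW)\big)d_v.$$
Test vectors that are constant on blocks give (2) for $\psi$ with tolerance $O(\sigma)$. Choose $W$ large and then $\eta'$ small.

(b) Let $Z=\{v:|B_v\cap Z'|>\kappa|B_v|\}$. Then $\mu(Z)\le\kappa\mu(V)$. For $v\notin Z$, put $B'_v=B_v\setminus Z'$. If $|B_v|>1$, then after a rescaling of time the nodes of $B'_v$ satisfy Lemma 2(b) with $8\sigma$ in place of $\sigma$. Their diameter therefore remains $O(\sigma)$.

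Let $\psi_v$ be the mean phase of $B'_v$. For $v\notin P$, sum the equations over $B'_v$ and divide by $|B'_v|/\mu_v$. The left side becomes $\mu_v\dot\psi_v$. Edges inside $B_v'$ cancel, and the other terms are as follows.

- Edges to a block $B_u$ with $u\in Z$ contribute at most $K_{uv}$ in absolute value.
- For $u\notin Z$, all but a $2\kappa$ fraction of the weight between $B_u$ and $B_v$ joins $B_u'$ to $B_v'$. So the edges to $B_u$ contribute $K_{uv}(\sin(\psi_u-\psi_v)+O(\sigma))$.
- Edges to $B_v\cap Z'$ and the tolerance $\eta'$ contribute $O(\kappa)(1+CW)d_v$.

Again choose $W$ large and then $\eta'$ small. ∎

The skeleton has $\mu(V)\le(2M+9)m$. Hence $\mu(Z)\le\eta\mu(V)$ implies $\mu(Z)\le\epsilon m$, and such a set $Z$ contains no node of mass at least $m$.

### B. One Input Versus a Constant Fraction

*Proof of Theorem 1.* Take a cut instance without controlled vertices. Fix $\epsilon$ small enough for Section V, and small in terms of $\zeta$ and $r-\pi/2$. In the skeleton, the ratios $d_v/\mu_v$ lie between two positive constants.

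Let $G_1$ be the uniform blow-up of the skeleton with multiplicity one and a large constant integer strength. Lemma 5 with tolerance $\eta$ gives a constant $\eta_1$. The degrees of $G_1$ lie between two positive constants. Its weights $K^1_{uv}$ are integer multiples of $1/(Qm)$, for a constant integer $Q$.

Blow up $G_1$ with a large constant integer strength $W$ and multiplicity $N=WQm$. Join $B_u$ to $B_v$ by a simple regular bipartite graph of degree $QmK^1_{uv}\le N$, and give each of its edges weight $1/(Qm)$. This is also the weight inside the blocks. After a rescaling of time, the result is an unweighted network $G$ with $n=\Theta(m^2)$. Lemma 5 with tolerance $\eta_1$ gives a constant $\eta_2$. Set $c=\eta_2$.

*Low instances.* Pin any one node, and consider a state that is stable outside it. By rotation invariance, this state is stable outside the empty set. Two applications of Lemma 5(a), followed by Proposition 2, place all its phases in an arc of length at most $1+4\eta$. By Lemma 1, the input synchronizes from $\Lambda_\pi$.

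*High instances.* Let $|A|\le cn$. Take $\psi^\circ$ from Proposition 3(i). Start each non-input node within $\eta_2$ of the phase that $\psi^\circ$ assigns to its skeleton node. These initial states contain a nonempty open subset of $\Lambda_r$.

For any input signals, the solution is a $0$-trajectory with lost set $A$. Two applications of Lemma 5(b) give a skeleton trajectory to which Proposition 3 applies.

The nodes $a_2$ and $a_{-2}$ have equal masses and carry all but $O(1/M)$ of the total mass. So, apart from an $O(\epsilon)$ fraction of its nodes, $G$ consists of two equal groups that remain in antiphase up to $O(\epsilon^5)$. The order parameter stays $O(\epsilon)$, which is below $\zeta$.

It remains to find the edge in Definition 1. Choose two nodes of $G_1$ that are not lost, one from each of the blocks of $a_2$ and $a_{-2}$. They are adjacent because of the chord. Their blocks in $G$ are joined by a regular bipartite graph, and fewer than half of the nodes on each side are inputs. Some edge of this graph thus has two non-input ends, and these stay more than $3\pi/4$ apart. ∎

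### C. Hardness at the Second Level

The switches of the controlled vertices now remain single oscillators, so that the designer chooses $S$ by pinning them. This encoding works only if $a_{-2}$ is pinned as well. We enforce that with a second hexagon.

*Proof of Theorem 2.* Take a cut instance and let $N=(2m+2)^{\lceil1/\alpha\rceil}$. In the skeleton, give mass $1/N$ to $a_{-2}$ and to the switches of the controlled vertices. Let $G_1$ be the uniform blow-up with multiplicity $N$ and a large constant integer strength. The nodes of mass $1/N$ have singleton blocks. Lemma 5 applies, with a constant $\eta'$ that is independent of $N$. Let $k$ be the number of nodes of $G_1$.

Put $X_0=\{a_{-2}\}$ and $X_3=\{a'\}$, where $a'$ is a new node. Let $X_1,X_2,X_4,X_5$ be new sets of $k$ nodes each. For $j$ modulo $6$, join every node of $X_j$ to every node of $X_{j+1}$ with weight
$$\frac{\Omega k}{|X_j||X_{j+1}|},$$
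where $\Omega$ is chosen below. Also join $a_{-2}$ to $a'$ with weight one. The resulting network $G$ has $n=5k+1$ nodes.

*Low instances.* Choose $S$ with $\operatorname{val}(S)\le\tau_0$, and pin $P(S)\cup\{a'\}$. This set has at most $2m+2\le n^\alpha$ nodes. The added hexagon and $G_1$ now decouple.

Each non-input node of the hexagon has half of its degree on an edge to an input. By Proposition 1(b), every stable state vanishes there. It vanishes on $G_1$ by Lemma 5(a), Proposition 2 and Lemma 1(a). Lemma 1(b) gives synchronization.

*High instances with $a_{-2},a'\in A$.* Let $|A|\le cn$, where $c\le\eta'/6$. Let $S$ be the set of controlled vertices whose switches lie in $A$. Treat $P(S)$ as pinned and the other inputs in $G_1$ as lost. No singleton block is lost.

Since $\operatorname{val}(S)\ge\tau_1$, Proposition 3(ii) applies. Rotate its state $\psi^\circ$ so that $a_{-2}=0$, and start the non-input nodes of $G_1$ near the corresponding phases. By Lemma 5(b), the non-input nodes in the block of $a_2$ stay almost antipodal to $a_{-2}$. They are adjacent to $a_{-2}$ through the chord, so $A$ fails.

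*High instances with $a_{-2}\notin A$ or $a'\notin A$.* Let $\rho_j$ be the mean of $z_v$ over $X_j$. The added hexagon has energy $\Omega k\,\Phi(\rho)$, where
$$\Phi(\rho)=-\sum_{j\bmod6}\operatorname{Re}(\rho_j\bar\rho_{j+1}),\qquad|\rho_j|\le1.$$
Let $\mathcal T$ be the circle of points $\rho_j=e^{\mathrm i(\chi+j\pi/3)}$, $\chi\in\mathbb R$.

Near $\mathcal T$, the increments $\phi_j$ of the arguments are acute and sum to $2\pi$. By concavity of the cosine,
$$\Phi\ge-\sum_j\cos\phi_j\ge-3,$$
and $\Phi=-3$ only on $\mathcal T$. So there are an absolute constant $\beta>0$ and a neighborhood $\mathcal U$ of $\mathcal T$ in the product of the discs such that $\Phi\ge-3+\beta$ on $\partial\mathcal U$. We choose $\mathcal U$ so small that the arguments of $\rho_0$ and $\rho_3$ are more than $3\pi/4$ apart in it.

Choose an integer $\Omega$ of polynomial size such that the edges outside the hexagon have total weight at most $\beta\Omega k/8$.

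At most one of $a_{-2},a'$ is pinned. We may therefore choose $\chi$ to match its phase, and start the non-input nodes of $X_j$ near $\chi+j\pi/3$. Then $\rho(0)$ is within $O(c)$ of $\mathcal T$. For small $c$, it lies in $\mathcal U$ and $\Phi(\rho(0))\le-3+\beta/2$.

The total energy does not increase, so $\Phi(\rho(t))\le-3+3\beta/4$ for all $t$. Thus $\rho(t)$ stays in $\mathcal U$, and the edge $a_{-2}a'$ shows that $A$ fails.

The construction has polynomial size, and its weights have a common denominator of polynomial size. Multiplying by it only rescales time. ∎

### D. Second-Order Dynamics

**Corollary 2.** Replace (1) by
$$J_v\ddot\theta_v+D_v\dot\theta_v=F_v(\theta),\qquad v\notin A,$$
with arbitrary constants $J_v,D_v>0$. Let the inputs be pinned, and let the initial phases and velocities be unrestricted. Then the gaps of Theorems 1 and 2 between synchronizing and failing input sets remain valid.

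*Proof.* In case (a) of either theorem, we showed that zero is the only stable state. Every trajectory converges to an equilibrium, by the Łojasiewicz argument for damped analytic gradient systems [17]. That argument is local, so it applies on the torus.

Suppose that the Hessian $L$ at an equilibrium has a negative eigenvalue. With $J$ and $D$ diagonal, $\lambda^2J+\lambda D+L$ is then singular for some $\lambda>0$, so the linearization has a positive eigenvalue. By the center-stable manifold theorem and a countable covering, such equilibria attract only a null set.

In case (b), the energy barrier in the last part of Section VI-C applies unchanged for small initial velocities. In all other cases, failure was proved for every $\eta'$-trajectory, for some $\eta'>0$. It therefore survives all sufficiently small additive disturbances in (1).

Let $\mathcal R$ be the closure of the set reachable from one of the failing initial states under such disturbances. It is compact and forward invariant under (1). Throughout $\mathcal R$, the ends of one edge are almost antipodal.

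Any minimizer of $\mathcal E$ on $\mathcal R$ is an equilibrium. Near an equilibrium, small disturbances can steer the state along any slow path, so the minimizer is interior to $\mathcal R$. It follows that $\min_{\partial\mathcal R}\mathcal E>\min_{\mathcal R}\mathcal E$.

The total energy $\mathcal E+\frac12\sum_vJ_v\dot\theta_v^2$ does not increase along second-order trajectories. Those that start near a minimizer with small velocities therefore never leave $\mathcal R$. ∎

## VII. Conclusions and Future Work

For identical Kuramoto oscillators, the difficulty of input selection changes abruptly at the half circle. If the initial phases lie within $\pi/2$ of the reference, one input suffices. If they may lie any fixed amount farther away, pinning one side of a locally maximal cut has the best possible approximation ratio on unweighted networks, up to a constant factor and unless P = NP. Efficiently checkable sufficient conditions, including tighter versions of those in [1], must then sometimes demand a constant fraction of the nodes where one would do, unless NP = coNP. For weighted networks and unrestricted initial phases, approximation is $\Sigma_2^p$-hard.

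These are worst-case statements, and our constant $c$ is very small. The networks in Theorem 1 have degrees of order $\sqrt n$, and we do not know whether the linear gap holds at bounded degree. We also do not know whether Theorem 2 holds for unweighted networks, or what the best constant is in Proposition 1(c).

## References

[1] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Global practical synchronization in Kuramoto networks: A submodular optimization framework," arXiv:1411.5797.

[2] F. Dörfler and F. Bullo, "Synchronization in complex networks of phase oscillators: A survey," *Automatica*, vol. 50, 2014.

[3] D. Sahabandu, A. Clark, L. Bushnell, and R. Poovendran, "Submodular input selection for synchronization in Kuramoto networks," arXiv:2003.12733.

[4] A. Clark, L. Bushnell, and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," arXiv:1208.0946.

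[5] A. Olshevsky, "Minimal controllability problems," arXiv:1304.3071.

[6] A. Jadbabaie, A. Olshevsky, G. J. Pappas, and V. Tzoumas, "Minimal reachability is hard to approximate," arXiv:1710.10244.

[7] R. Taylor, "Finding non-zero stable fixed points of the weighted Kuramoto model is NP-hard," arXiv:1502.06688.

[8] S. Ling, R. Xu, and A. S. Bandeira, "On the landscape of synchronization networks: A perspective from nonconvex optimization," arXiv:1809.11083.

[9] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend, "Expander graphs are globally synchronizing," arXiv:2210.12788.

[10] S. Lepsveridze and S. Zhang, "Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing," arXiv:2608.20010.

[11] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[12] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

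[13] I. Haviv, O. Regev, and A. Ta-Shma, "On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy," *Theory of Computing*, vol. 3, 2007.

[14] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *Proc. 40th IEEE FOCS*, 1999.

[15] F. Dörfler and F. Bullo, "On the critical coupling for Kuramoto oscillators," arXiv:1011.3878.

[16] B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet, "A mathematical perspective on Transformers," arXiv:2312.10794.

[17] A. Haraux and M. A. Jendoubi, "Convergence of solutions of second-order gradient-like systems with analytic nonlinearities," *J. Differential Equations*, vol. 144, 1998.
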